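# Detection and discovery boundaries for sparse effects in dependent heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $m$ test statistics, each shifted by a common amount $\mu>0$ independently with probability $\varepsilon=m^{-\gamma}$, where $0<\gamma<1$. The noise is symmetric, stationary and dependent. It is the output of rational linear filters fed by independent power-law sources and, optionally, by infinitely divisible vector shocks with a finite fractional moment. The sources have Lipschitz log-densities, and their filters have no common zero on the unit circle.

We show that the testing problem is governed by the probability $p$ that the noise alone produces an isolated spike of height about $\mu$. Up to factors $m^{o(1)}$, the boundary for detecting the effects is $p=m\varepsilon^2$ when $\gamma>1/2$, and the boundary for identifying them is $p=\varepsilon$. The lower bounds hold for procedures that know the whole model. Both boundaries are attained by one filtering procedure that knows neither the noise law nor $(\varepsilon,\mu)$. For each fixed noise law and $\gamma$, the probability that its false discovery proportion exceeds the nominal level tends to zero uniformly in $\mu$.

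When the additional shocks are Gaussian or absent, the critical effect size is either an explicit power of $m$ or $\exp\{\Theta(\sqrt{\log m})\}$. The second case includes moving averages with standard Cauchy margins and arbitrarily weak fixed dependence.

**Keywords:** dependence, detection boundary, false discovery proportion, filtering, heavy-tailed distribution, infinite divisibility, multiple testing.

## 1 Introduction

This work asks how large sparse effects must be before they can be found in noise that is both heavy-tailed and dependent. We first recall the independent case and the related methods, and then describe the answer.

### 1.1 Background

Jiang (2021) studies two questions for a heavy-tailed location mixture: whether any effects are present, and which statistics carry them. For independent Cauchy statistics with $\varepsilon=m^{-\gamma}$ and $\mu=m^r$, the detection boundary is $r=\gamma-1/2$. The effects must grow polynomially because the noise often produces large values of its own. Jiang locates the effects through their concentration around a mode; see also Jiang and Morgenthaler (2024).

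That thesis names robustness to the tail index and to dependence among the goals for an ideal non-parametric procedure. Its theory assumes independence.

Dependence supplies information that the marginal $p$-values discard. A large shock in the noise moves several neighbouring statistics, while an effect moves only one. Fox (1972) used this distinction to separate innovation outliers from additive outliers. The resulting clusters of extremes are described by Davis and Resnick (1985).

### 1.2 Related methods

**Independent mixtures.** The Gaussian detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and Cai and Wu (2014) treat general mixtures. Arias-Castro and Ying (2019) show that for power-law noise a scan over intervals attains the boundary, while threshold tests do not. Interval rejection regions for multiple testing appear in Chi (2007) and Chen, Ying and Arias-Castro (2018).

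**Hall and Jin's innovated higher criticism.** The closest result under dependence is that of Hall and Jin (2010). For weakly dependent stationary Gaussian noise, they find that the critical size remains of order $\sqrt{\log m}$ and only its constant changes. Their method transforms the noise into independent innovations. Such a transformation is generally unavailable for a sum of several non-Gaussian processes. Zhong, Chen and Xu (2013) study threshold tests for dependent sub-Gaussian data with repeated observations.

**Calibration by symmetry.** Negative statistics can stand in for an unknown symmetric null distribution. We take this device from Barber and Candès (2015), Arias-Castro and Chen (2017) and Arias-Castro and Wang (2017).

### 1.3 Contribution and outline

For every noise satisfying Condition 2.1.1, we prove that it is optimal, at the level of exponents of $m$, to keep only the statistics whose neighbours are all small and to compare the positive survivors with the negative ones.

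The main difficulty is the converse, since the likelihood has no usable product form. Section 2 resolves it by constructing an exact effect from a conditioned copy of the noise. Sections 3 and 4 then give the detection boundary and the discovery boundary.

Section 5 evaluates the boundaries when the additional shocks are Gaussian or absent. For example, let $W_i$ be independent standard Cauchy variables and
$$Z_i=\frac{W_i+\theta W_{i-1}}{1+|\theta|},\qquad 0<|\theta|<1 .$$
Each statistic has exactly the marginal mixture distribution studied by Jiang. For $1/2<\gamma<1$, the critical size for detection is nevertheless
$$\exp\Big\{(1+o(1))\sqrt{(2\gamma-1)\log(1/|\theta|)\log m}\Big\},$$
which is smaller than every power of $m$. Section 6 discusses the scope of the results.

## 2 Mixture models with dependent noise

### 2.1 Problem set-up

We observe
$$X_i=\mu H_i+Z_i,\qquad i=1,\dots,m. \tag{2.1}$$
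Under the global null hypothesis all $H_i$ are zero. Under the alternative they are independent Bernoulli$(\varepsilon)$ variables, independent of $Z$. Here $\varepsilon=m^{-\gamma}$ with $0<\gamma<1$ fixed, and $\mu=\mu_m>0$ is arbitrary. An index with $H_i=1$ is called an *effect*.

We identify a real sequence $(g_j)_{j\in\mathbb Z}$ with the function $g(z)=\sum_j g_jz^j$. A *rational filter* is the Laurent expansion on $|z|=1$ of a real rational function with no pole there. Its coefficients decay exponentially.

**Condition 2.1.1 (Noise).** The law of $Z$ does not depend on $m$, and
$$Z=\sum_{k=1}^K g_k*W^{(k)}+\sum_{l=1}^d h_l*\xi^{(l)},\qquad K\ge1, \tag{2.2}$$
where:

i) The variables $W_t^{(k)}$, $t\in\mathbb Z$, are all independent. Source $k$ has a symmetric density $f_k$ such that $\log f_k$ is Lipschitz and $f_k(x)\asymp(1+|x|)^{-1-\nu_k}$ for some $\nu_k>0$.

ii) The vectors $\xi_t\in\mathbb R^d$ are i.i.d., independent of $W$, symmetric and infinitely divisible, with a finite moment of some positive order. The case $\xi=0$ is allowed.

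iii) All $g_k$ and $h_l$ are rational filters, and $g_1,\dots,g_K$ have no common zero on $|z|=1$.

Part i) covers Cauchy, Student and symmetric non-Gaussian stable sources. Part ii) covers Gaussian measurement error and symmetric multivariate stable shocks with any spectral measure.

Throughout,
$$\lambda=\log m,\qquad \ell=\lceil\lambda^2\rceil,\qquad s=\exp\{(\log\lambda)^2\}.$$
Thus $s$ eventually exceeds every fixed power of $\lambda$. Positive constants $c,C$ may change from line to line and do not depend on $m$. Inequalities are asserted for large $m$. We write $e_i$ for the unit sequence at $i$.

**Definition 2.1.2 (Spike probability).**
$$p=p_m(\mu)=\mathbb P\Big(|Z_0-\mu|\le2s,\ \max_{0<|j|\le\ell}|Z_j|\le2s\Big).$$

### 2.2 Deterministic shifts

Collect the shocks at time $t$ in the vector $\eta_t=(W_t,\xi_t)$, and write (2.2) as $Z=\mathcal L\eta$. Fix $\beta\in(0,1]$ with $\mathbb E\|\eta_0\|^\beta<\infty$. Then $\mathbb E|Z_0|^\beta<\infty$, so
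$$\mathbb P\Big(\max_{|j|\le\ell}|Z_j|>s\Big)\le C\ell s^{-\beta}\to0. \tag{2.3}$$

Let $\varphi$ be the least common denominator of the filters. Then
$$\varphi*Z=b*\eta ,$$
where $b=(\varphi g_1,\dots,\varphi g_K,\varphi h_1,\dots,\varphi h_d)$ and the convolution is summed over the components. Let $q\ge1$ bound the degrees of $\varphi$ and of these polynomials. Since $\varphi$ has no zero on the unit circle, a summable array $u$ satisfies $\mathcal Lu=\mu e_0$ if and only if $b*u=\mu\varphi$.

Part i) of the condition gives
$$\frac{f_k(x+u)}{f_k(x)}\le\min\big\{C(1+|u|)^{1+\nu_k},\,(1+|u|)^C\big\},\qquad f_k*f_k\le Cf_k . \tag{2.4}$$
The ratio bounds follow from $1+|x|\le(1+|x+u|)(1+|u|)$ and, for $|u|\le1$, from the Lipschitz property. The convolution bound holds because one of $|y|$ and $|x-y|$ is at least $|x|/2$.

Hence, for a fixed summable array $v$ supported on the $W$-coordinates and any measurable set $A$,
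$$\mathbb P(\eta+v\in A)\le\exp\Big\{C\sum_{k,t}\log(1+|v_{k,t}|)\Big\}\,\mathbb P(\eta\in A). \tag{2.5}$$
In particular, the laws of $\eta+v$ and $\eta$ are within $C\|v\|_1$ in total variation.

For $k\le K$, put
$$\psi_k(z)=\frac{b_k(1/z)}{\sum_{j\le K}b_j(z)b_j(1/z)}.$$
By part iii), these are rational filters, and $\sum_{k\le K}b_k\psi_k=1$. For a finitely supported sequence $y$, the array $v=(\psi_k*y)_{k\le K}$ therefore satisfies
$$b*v=y,\qquad \sum_{k,t}\log(1+|v_{k,t}|)\le C\sum_{i:y_i\ne0}\log^2(2+|y_i|). \tag{2.6}$$
The inequality uses the subadditivity of $\log(1+x)$ and the bound $\sum_t\log(1+xe^{-c|t|})\le C\log^2(2+x)$.

Taking $y=\mu\varphi$ and combining (2.3), (2.5) and (2.6) gives
$$p\ge\tfrac12\exp\{-C\log^2(2+\mu)\}. \tag{2.7}$$

### 2.3 How the noise imitates an effect

There may be many ways for the shocks to form a spike, and a deterministic shift uses only one of them. The next lemma lets the noise choose the way. It is the basis of both lower bounds.

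**Lemma 2.3.1 (Imitation).** There is a constant $C_0$, depending only on the noise, with the following property. Suppose $p\ge1/m$, and put
$$\Lambda=m^{C_0/\log\lambda}/p .$$
Then there is a random array $U$, independent of $\eta$, such that, with $U'=U\mathbf 1_{[-\ell,\ell]}$:

i) $\mathcal LU=\mu e_0$;

ii) $U-U'$ is supported on the $W$-coordinates, and $\|U-U'\|_1\le m^{-4}$;

iii) $\mathbb P(\eta+U'\in A)\le\Lambda\,\mathbb P(\eta\in A)+m^{-4}$ for every measurable $A$.

Consequently, for every $i$ and every measurable $A$,
$$\mathbb P(Z+\mu e_i\in A)\le\Lambda\,\mathbb P(Z\in A)+m^{-3}. \tag{2.8}$$

*Proof.* Let $\eta^*=(W^*,\xi^*)$ be an independent copy of $\eta$. In the Lévy–Itô decomposition of $\xi_t^*$, let $\zeta_t^*$ be the sum of the jumps of norm greater than one. It is compound Poisson with a finite rate $\tau$. The remainder $\xi_t^*-\zeta_t^*$ has a Lévy measure of bounded support, so it has finite exponential moments (Sato, 1999, Section 25).

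*Cutting out a spike.* Put $n=\lceil\lambda^{3/4}\rceil$ and $T=\exp(\lambda^{1/3})$. Let $E$ be the event that the following three statements hold.

- The sequence $\mathcal L\eta^*$ satisfies the event in Definition 2.1.2.
- We have $\|\xi_t^*-\zeta_t^*\|\le s$ for all $|t|\le\ell$.
- There is an integer interval $I=[t_-,t_+]$, with $-n\le t_-\le0\le t_+\le n$, such that $\|\eta_t^*\|\le T$ at the $q$ indices just before $I$ and the $q$ indices just after it.

The second statement fails with probability at most $C\ell e^{-s}$. For the third, there are at least $n/q$ disjoint candidate blocks on each side, and each fails with probability at most $CT^{-\beta}$. The third statement therefore fails with probability at most $\exp(-c\lambda^{13/12})$. Since $p\ge1/m$, we obtain $\mathbb P(E)\ge p/2$.

For any interval $I$, write $U^I=(W^*,\zeta^*)\mathbf 1_I$. On $E$, choose the first admissible $I$ in some fixed order and set
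$$y=\mu\varphi-b*U^I .$$
This sequence is supported in $[t_-,t_++q]$. On that interval, $b*\eta^*=\mu\varphi+O(s)$. Replacing $\eta^*$ by $\eta^*\mathbf 1_I$ changes at most $2q$ of these entries, each by $O(T)$. Replacing $\xi^*$ by $\zeta^*$ changes each entry by $O(s)$. Thus $|y_i|\le Cs$, except at no more than $2q$ indices, where $|y_i|\le CT$.

*Making the spike exact.* Let $v$ be the array associated with $y$ in (2.6). Then
$$\sum_{k,t}\log(1+|v_{k,t}|)\le C(n\log^2s+\log^2T)\le\lambda^{4/5}. \tag{2.9}$$
Define the law of $U$ to be that of $U^I+v$ conditional on $E$. Since $b*U=\mu\varphi$, part i) holds. Outside $[-\ell,\ell]$ only $v$ contributes, and its $\ell^1$ norm there is at most $CnTe^{-c\ell}$. This proves ii).

*Comparing the laws.* Given $\eta^*$, use (2.5) and (2.9) to remove the shift $v\mathbf 1_{[-\ell,\ell]}$. Then sum over the possible choices of $I$ and drop the conditioning. This gives
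$$\mathbb P(\eta+U'\in A)\le\frac2p\,e^{C\lambda^{4/5}}\sum_I\mathbb P(\eta+U^I\in A). \tag{2.10}$$
The sum has at most $(n+1)^2$ terms. In each of them, $I$ is deterministic and $\eta^*$ is unconditioned.

Adding $U^I$ to $\eta$ changes the law in two ways at the times $t\in I$. Each density $f_k$ becomes $f_k*f_k\le Cf_k$. The rate of large jumps of $\xi_t$ becomes $2\tau$ instead of $\tau$.

On configurations with at most $j$ large jumps in $I$, the likelihood ratio for the second change is at most $2^j$. Take $j=\lceil30\lambda/\log\lambda\rceil$. At the doubled rate, more than $j$ jumps occur with probability at most
$$(2e\tau|I|/j)^j\le\lambda^{-j/5}\le m^{-6}.$$
Therefore
$$\mathbb P(\eta+U^I\in A)\le C^n2^j\,\mathbb P(\eta\in A)+m^{-6}.$$
Substituting in (2.10) and using $p\ge1/m$ proves iii).

Finally, $Z+\mu e_0=\mathcal L(\eta+U)$. By ii), replacing $U$ by $U'$ changes probabilities by at most $Cm^{-4}$. Part iii) and stationarity give (2.8). ∎

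## 3 Testing the global null hypothesis

### 3.1 The isolation filter

The following procedure uses only $m$ and the observations.

**Step 1.** Retain the indices $\ell<i\le m-\ell$ for which $\max_{0<|j|\le\ell}|X_{i+j}|\le s$.

**Step 2.** Divide $[s,\infty)$ into the bins $[s,2s),[2s,3s),\dots$. For each bin $J$, let $N^+(J)$ count the retained indices with $X_i\in J$, and let $N^-(J)$ count those with $-X_i\in J$.

**Step 3.** Call $J$ *significant* if $\sqrt{N^+(J)}-\sqrt{N^-(J)}>16\ell$. Reject the global null hypothesis if some bin is significant. Record the largest excess $\Delta=\max\{N^+(J)-N^-(J)\}$ over the significant bins, with $\Delta=0$ if there are none.

**Theorem 3.1.1 (Detection boundary).** Assume Condition 2.1.1. Let $1/2<\gamma<1$ and fix $\delta>0$.

i) If $p\ge m^{\delta}\,m\varepsilon^2$ for all large $m$, then for every sequence of tests the sum of the type I and type II error probabilities is at least $1-o(1)$. The tests may depend on the noise law, $\varepsilon$ and $\mu$.

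ii) If $p\le m^{-\delta}\,m\varepsilon^2$ for all large $m$, then both error probabilities of the test in Step 3 tend to zero.

We prove the theorem after two lemmas on the filtered counts. The lemmas hold for all $0<\gamma<1$ and are used again in Section 4.

### 3.2 Behaviour of the filtered counts

Let $M^\pm(J)$ be the part of $N^\pm(J)$ contributed by indices $i$ with no effect in $[i-\ell,i+\ell]$. Since $Z$ and $-Z$ have the same law, these two counts have the same mean
$$\overline M(J)=(m-2\ell)(1-\varepsilon)^{2\ell+1}\pi(J),\qquad
\pi(J)=\mathbb P\Big(Z_0\in J,\ \max_{0<|j|\le\ell}|Z_j|\le s\Big).$$
Under the global null hypothesis, we put $\varepsilon=0$ in this formula.

**Lemma 3.2.1 (Concentration).** Under either hypothesis, with probability tending to one, every bin satisfies
$$\Big|\sqrt{M^\pm(J)}-\sqrt{\overline M(J)}\Big|\le4\ell,\qquad
\Big|\sqrt{N^+(J)}-\sqrt{\mathbb EN^+(J)}\Big|\le4\ell. \tag{3.1}$$

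*Proof.* We have $\mathbb P(|Z_i|>m^{2/\beta})\le Cm^{-2}$. For bins farther than $m^{2/\beta}$ from both $0$ and $\mu$, the counts in (3.1) therefore have means $O(1/m)$, and they all vanish with probability $1-O(1/m)$. Only polynomially many bins remain.

Let $\widetilde X$ be obtained by truncating the filters in (2.2) to the lags $|j|\le\ell$. Then $\mathbb E|X_i-\widetilde X_i|^\beta\le Ce^{-c\ell}$. Condition on everything except one $W$-shock that enters $X_i$ with a non-zero coefficient. The upper bound on its density gives
$$\mathbb P\big(\operatorname{dist}(X_i,s\mathbb Z)\le m^{-4}\big)\le Cm^{-4}.$$
Thus, with probability $1-O(m^{-3})$, every $X_i$ lies in the same open cell of the grid $s\mathbb Z$ as $\widetilde X_i$. On this event the counts computed from $X$ and $\widetilde X$ agree. Their means differ by $O(m^{-2})$.

Split a count computed from $\widetilde X$ according to $i$ modulo $4\ell+1$. Each part $B$ is a sum of independent Bernoulli variables. Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
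$$\mathbb P\big(|\sqrt B-\sqrt{\mathbb EB}|>\sqrt\ell\big)\le2e^{-\ell}.$$
If no part deviates by more than this, the Euclidean triangle inequality bounds the square-root deviation of the whole count by $\sqrt{(4\ell+1)\ell}\le3\ell$. A union bound completes the proof. ∎

Call a retained index $i$ *disturbed* if there is another effect within distance $\ell$ of it, or if $H_i=1$ and $X_i<0$. Let $D$ be the number of disturbed indices, and let $S(J)$ be the number of effects counted in $N^+(J)$. Then
$$M^-\le N^-\le M^-+D,\qquad M^++S\le N^+\le M^++S+D. \tag{3.2}$$

Call a bin *central* if it meets $[\mu-s,\mu+s]$. There are at most three central bins, and each has $\overline M(J)\le mp$.

**Lemma 3.2.2 (Visible effects).** Suppose $p\le m^{-\delta}\min(1,m\varepsilon^2)$ for a fixed $\delta>0$. Under the alternative,
$$\sum_{J\text{ central}}S(J)=(1+o_P(1))m\varepsilon .$$
Moreover, with probability tending to one, some bin is significant and
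$$D\le m\varepsilon/\ell^2,\qquad m\varepsilon/5\le\Delta\le5m\varepsilon. \tag{3.3}$$

*Proof.* By (2.7), $\log\mu\ge c\sqrt\lambda$, so $\mu/s\to\infty$. Every disturbed index is within distance $\ell$ of an effect $t$ with $|Z_t|\ge\mu/2$. Hence
$$\mathbb ED\le C\ell\,m\varepsilon\,\mu^{-\beta}=o(m\varepsilon/\ell^2).$$

An effect is counted in a central bin unless it is within $\ell$ of an end of the sample, has another effect within distance $\ell$, or has $|Z_t|>s$ somewhere in its window. By (2.3), the expected number of such effects is $o(m\varepsilon)$. Since $\sum_iH_i=(1+o_P(1))m\varepsilon$, the first assertion follows.

We now work on the event where (3.1) holds, $D\le m\varepsilon/\ell^2$, $\sum_iH_i\le1.1\,m\varepsilon$, and some central bin has $S\ge m\varepsilon/4$. For that bin,
$$|M^+-M^-|\le8\ell\big(2\sqrt{mp}+8\ell\big)=o(m\varepsilon).$$
By (3.2), $N^+-N^-\ge m\varepsilon/5$ and $N^+\le C(mp+m\varepsilon)$. It follows that
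$$\sqrt{N^+}-\sqrt{N^-}\ge c\min\big\{m^{\delta/2},\sqrt{m\varepsilon}\big\}>16\ell .$$
The bin is significant, and $\Delta\ge m\varepsilon/5$.

For any significant bin, write $x=\sqrt{N^+}$, $y=\sqrt{M^+}$ and $z=\sqrt{N^-}$. By (3.1) and (3.2), $z\ge y-8\ell$. Since $x-z>16\ell$, we get $x-z\le2(x-y)$. Therefore
$$N^+-N^-\le4(x^2-y^2)\le4\Big(\sum_iH_i+D\Big)\le5m\varepsilon .\qquad∎$$

### 3.3 Proof of Theorem 3.1.1

*Part ii).* Under the null hypothesis $N^\pm=M^\pm$, so no bin is significant on the event (3.1). Under the alternative, Lemma 3.2.2 applies because $m\varepsilon^2\le1$.

*Part i).* Here $p\ge1/m$, so Lemma 2.3.1 applies. Let $U_i$ be independent copies of $U$, translated by $i$ and independent of $(\eta,H)$. Then
$$\mathcal L\Big(\eta+\sum_{i=1}^mH_iU_i\Big)=Z+\mu\sum_{i=1}^mH_ie_i .$$
It suffices to show that the law of $\eta+\sum_iH_iU_i$ approaches the law $P_0$ of $\eta$ in total variation.

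Replacing every $U_i$ by $U_i'$ costs $O(m^{-3})$. Replacing the term $H_iU_i'$ by the sum of a Poisson$(\varepsilon)$ number of independent copies of $U_i'$, for every $i$, costs at most $m\varepsilon^2=o(1)$. This is the Poisson approximation of Le Cam (1960).

Let $Q_t$ be the law of the added array when the Poisson means equal $t$, and let $P_i$ be the law of $\eta+U_i'$. The $Q_t$ form a compound Poisson convolution semigroup, so
$$\frac{d}{dt}(P_0*Q_t)=\Big(\sum_{i=1}^m(P_i-P_0)\Big)*Q_t .$$
Convolution with a probability measure does not increase the variation norm $\|\cdot\|$. Hence
$$\|P_0*Q_\varepsilon-P_0\|\le\varepsilon\Big\|\sum_{i=1}^m(P_i-P_0)\Big\|. \tag{3.4}$$

Let $L_i$ be the density of the measure $P_i\wedge\Lambda P_0$ with respect to $P_0$. By Lemma 2.3.1, $P_i-L_iP_0$ is a positive measure of mass at most $m^{-4}$. Also $0\le L_i\le\Lambda$ and $\mathbb E_0L_i\le1$, so $\mathbb E_0L_i^2\le\Lambda$.

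The function $L_i$ depends only on the shocks at times in $[i-\ell,i+\ell]$. Under $P_0$, the variables $L_i$ and $L_j$ are therefore independent when $|i-j|>2\ell$. Thus
$$\Big\|\sum_i(P_i-P_0)\Big\|\le\Big(\operatorname{Var}_0\sum_iL_i\Big)^{1/2}+2m^{-3}\le\sqrt{(4\ell+1)m\Lambda}+2m^{-3}.$$
Since $\ell\,m\varepsilon^2\Lambda\le m^{-\delta+o(1)}$, the right side of (3.4) tends to zero. ∎

## 4 Identifying the individual effects

### 4.1 The rejection rule

For a multiple testing procedure, let $R$, $V$ and $S$ be the numbers of rejections, false rejections and true rejections. The false discovery proportion and the proportion of missed effects are
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FNP}=\frac{\sum_iH_i-S}{(\sum_iH_i)\vee1}.$$
Given a level $\alpha\in(0,1)$, we complete the procedure as follows.

**Step 4.** For every bin, put
$$\widehat V(J)=\big(\sqrt{N^-(J)}+8\ell\big)^2+\Delta/\ell .$$
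Select the bins with $\widehat V(J)\le\alpha N^+(J)$. Reject the hypotheses of all retained indices whose statistics lie in a selected bin.

The first term of $\widehat V$ bounds the undisturbed nulls. The second covers the disturbed nulls, whose distribution need not be symmetric.

**Theorem 4.1.1 (Discovery boundary).** Assume Condition 2.1.1, and fix $0<\gamma<1$ and $0<\alpha<1$.

i) The procedure in Steps 1–4 satisfies
$$\sup_{\mu>0}\mathbb P(\mathrm{FDP}>\alpha)\to0 .$$
Under the global null hypothesis, $\mathbb P(R>0)\to0$. In particular, its false discovery rate is at most $\alpha+o(1)$, uniformly in $\mu$.

ii) If $p/\varepsilon\to0$, this procedure has $\mathrm{FNP}\to0$ in probability.

iii) If $p\ge m^\delta\varepsilon$ for a fixed $\delta>0$ and all large $m$, then every sequence of procedures satisfies
$$\liminf_{m\to\infty}\mathbb E(\mathrm{FDP}+\mathrm{FNP})\ge1 .$$
The procedures may depend on the noise law, $\varepsilon$ and $\mu$.

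### 4.2 Proof of Theorem 4.1.1

*Part i).* It suffices to treat an arbitrary sequence $\mu_m$. Put $\delta=\min(\gamma,1-\gamma)/2$. Passing to subsequences, we may assume that one of the following cases holds for all $m$.

**Case 1: $p\le m^\delta\varepsilon$.** By the choice of $\delta$, Lemma 3.2.2 applies. On the event where (3.1) and (3.3) hold,
$$M^+(J)\le\big(\sqrt{N^-(J)}+8\ell\big)^2\ \text{ for all }J,\qquad D\le\Delta/\ell .$$
If at least one bin is selected, then
$$V\le\sum_{J\text{ selected}}M^+(J)+D\le\sum_{J\text{ selected}}\widehat V(J)\le\alpha R .$$
Otherwise $\mathrm{FDP}=0$.

**Case 2: $p>m^\delta\varepsilon$.** Lemma 2.3.1 applies, and $\varepsilon\Lambda\le m^{-\delta+o(1)}$. Since $\Lambda\ge1$, induction on (2.8) shows that for every finite set $F$,
$$\mathbb P\Big(Z+\mu\sum_{t\in F}e_t\in A\Big)\le(2\Lambda)^{|F|}\big\{\mathbb P(Z\in A)+m^{-3}\big\}.$$
Averaging over the effects in a window gives, uniformly in $J$,
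$$\mathbb EN^+(J)\le(m-2\ell)(1+2\varepsilon\Lambda)^{2\ell+1}\big\{\pi(J)+m^{-3}\big\}\le(1+o(1))\overline M(J)+1 .$$
On the event (3.1), it follows that
$$N^+(J)\le(1+o(1))\big(\sqrt{N^-(J)}+8\ell\big)^2<\widehat V(J)/\alpha\quad\text{for all }J .$$
No bin is selected. The last display also holds under the global null hypothesis, where $N^\pm=M^\pm$.

*Part ii).* We are in Case 1. By (3.1)–(3.3), with probability tending to one every central bin satisfies
$$\widehat V(J)\le C\big(mp+\ell^2+m\varepsilon/\ell\big)=o(m\varepsilon).$$
An unselected central bin has $N^+(J)<\widehat V(J)/\alpha$, so it contains only $o(m\varepsilon)$ retained effects. Lemma 3.2.2 then gives $S=(1+o_P(1))m\varepsilon$.

*Part iii).* Lemma 2.3.1 applies, and $\varepsilon\Lambda\to0$. Put $\omega=(\varepsilon\Lambda)^{-1/2}$. For any procedure, let $\phi_i$ indicate that hypothesis $i$ is rejected and $R\le\omega m\varepsilon$.

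Condition on the $H_t$ with $t\ne i$ and on any randomisation of the procedure. Then (2.8) gives
$$\mathbb E(H_i\phi_i)\le\frac{\varepsilon\Lambda}{1-\varepsilon}\,\mathbb E\{(1-H_i)\phi_i\}+m^{-3}.$$
Summing over $i$,
$$\mathbb E\big(S\,\mathbf 1\{R\le\omega m\varepsilon\}\big)\le2m\varepsilon/\omega+m^{-2}=o(m\varepsilon).$$
Thus $\mathrm{FNP}=1-o_P(1)$ on the event $\{R\le\omega m\varepsilon\}$. On its complement,
$$\mathrm{FDP}\ge1-\frac{\sum_iH_i}{\omega m\varepsilon}=1-o_P(1).\qquad∎$$

## 5 Explicit boundaries

### 5.1 The number of shocks in a spike

In this section $\xi$ is Gaussian or zero. Define
$$\kappa=\min\Big\{\sum_{k=1}^K(1+\nu_k)\,|\operatorname{supp}v_k|\ :\ \sum_{k=1}^Kg_k*v_k=e_0,\ \text{all }v_k\text{ finitely supported}\Big\},$$
with $\min\emptyset=\infty$. This is the least weighted number of shocks that can form a spike. A related count of directions governs the decay of finite-dimensional stable densities (Watanabe, 2007).

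**Theorem 5.1.1 (Dichotomy).** Assume Condition 2.1.1 with $\xi$ Gaussian or zero. Suppose $\log\mu/\log s\to\infty$ and $\log\mu=O(\log m)$.

i) If $g_1,\dots,g_K$ have no common zero in $\mathbb C\setminus\{0\}$, then $\kappa<\infty$ and
$$\log(1/p)\sim\kappa\log\mu .$$

ii) If they have a common zero in $\mathbb C\setminus\{0\}$, then $\kappa=\infty$ and
$$\log(1/p)\asymp(\log\mu)^2,$$
with constants that depend only on the noise.

iii) In case ii), suppose also that $K=1$ and $\log\mu=o(\log m)$. If $a_t$ are the coefficients of $1/g_1$, then
$$\log(1/p)\sim G(\mu):=(1+\nu_1)\sum_t\log_+(\mu|a_t|).$$

*Proof.* The Gaussian part of $Z$ exceeds $s$ in absolute value somewhere in $[-\ell,\ell]$ with probability at most $e^{-s}$. By (2.7), this is $o(p)$. For upper bounds on $p$, we may therefore discard the Gaussian part and replace the tolerance $2s$ by $3s$.

Let $\varphi$ now be the least common denominator of the $g_k$ alone, and put $b_k=\varphi g_k$ and $\nu=\min_k\nu_k$. The *column* $(k,t)$ is the sequence $b_k$ translated by $t$. It is supported in $[t,t+q]$. The spike event implies
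$$\Big|\sum_{k,t}W_t^{(k)}b_{k,i-t}-\mu\varphi_i\Big|\le Cs,\qquad|i|\le\ell-q. \tag{5.1}$$

*Part i).* The polynomials $b_k$ have no common non-zero root. Away from the roots of $\varphi$ this is the assumption, and at those roots it follows from the minimality of $\varphi$. Bézout's identity gives Laurent polynomials $v_k$ with $\sum_kb_kv_k=\varphi$, so $\kappa<\infty$. Shifting the shocks by $\mu$ times a minimiser, and using (2.3) and (2.4), gives $p\ge c\mu^{-\kappa}$.

For the upper bound, fix an integer $n_0>\kappa/\nu$ and a small number $\sigma>0$. Let $\mathcal T$ be the set of columns with $|t|\le\ell$ and $|W_t^{(k)}|\ge\sigma\mu$. Since $\ell=\mu^{o(1)}$,
$$\mathbb P(|\mathcal T|>n_0)\le\big\{C\ell(\sigma\mu)^{-\nu}\big\}^{n_0}\le\mu^{-\kappa}.$$

Suppose that $|\mathcal T|\le n_0$ and (5.1) holds. There is an integer $w\in[q,q+2qn_0]$ such that every column of $\mathcal T$ lies entirely inside or entirely outside $[-w,w]$. Let $\mathcal T_0$ consist of those inside. By (5.1), the distance in the supremum norm from $\varphi$ to their span is at most $C(\sigma+s/\mu)$.

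The possible sets $\mathcal T_0$ form a finite collection that does not depend on $m$ or $\sigma$. For $\sigma$ small enough, $\varphi$ must therefore belong to the span. Choose a basis $\mathcal T_1\subseteq\mathcal T_0$ of this span. By the definition of $\kappa$,
$$\sum_{(k,t)\in\mathcal T_1}(1+\nu_k)\ge\kappa .$$

Fix one of the finitely many possible sets $\mathcal T_1$ and condition on all other shocks. By linear independence, (5.1) confines the shocks of $\mathcal T_1$ to a set of diameter $Cs$. Where all of them are at least $\sigma\mu$ in absolute value, their joint density is at most $C\mu^{-\kappa}$. Hence $p\le Cs^{n_0}\mu^{-\kappa}=\mu^{-\kappa+o(1)}$.

*Part ii).* Let $z_0\ne0$ be a common zero. It rules out the identity $\sum_kg_kv_k=1$, so $\kappa=\infty$. Also $b_k(z_0)=0$ for all $k$, and $\varphi(z_0)\ne0$. The required lower bound on $p$ is (2.7).

Take an integer $w$ with $q<w\le c\log\mu$, where $c$ is so small that $\sum_{|i|\le w}|z_0|^i\le\mu^{1/3}$. Weight the errors in (5.1) by $z_0^i$ and sum over $|i|\le w$. Every column contained in $[-w,w]$ contributes zero. The columns that cross an endpoint must therefore contribute
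$$\mu\varphi(z_0)+O(s\mu^{1/3}).$$
Consequently, some shock within distance $q$ of $w$ or $-w$ exceeds $\mu^{1/2}$ in absolute value. This has probability at most $C\mu^{-\nu/2}$.

These events are independent for values of $w$ spaced $2q+1$ apart, and the number of such values is of order $\log\mu$. Thus $p\le\exp\{-c(\log\mu)^2\}$.

*Part iii).* There are $O(\log\mu)$ indices with $\mu|a_t|\ge1$, and they all satisfy $|t|\le C\log\mu$. The remaining values $\mu|a_t|$ sum to $O(\log\mu)$. Shifting $W$ by $\mu a$ and using (2.3) and (2.4) gives
$$p\ge\exp\{-G(\mu)-C\log\mu\}.$$
Together with part ii) and the decay of $a$, this shows that $G(\mu)\asymp(\log\mu)^2$.

For the upper bound, write $W=a*Z$, the Gaussian part having been discarded. Except on an event of probability $Ce^{-c\ell}$, the values $Z_j$ with $|j|>\ell$ contribute at most one to every $W_t$ with $|t|\le\ell/2$. The spike event then forces $|W_t-\mu a_t|\le Cs$ at these indices. For $|u|\ge1$,
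$$\mathbb P(|W_0-u|\le Cs)\le Cs^{2+\nu_1}|u|^{-1-\nu_1}.$$
Multiplying over the indices with $\mu|a_t|\ge1$ gives
$$p\le\exp\{-G(\mu)+C\log\mu\,\log s\}+Ce^{-c\ell}.$$
Since $\log\mu\,\log s=o(G(\mu))$ and $G(\mu)=o(\ell)$, the assertion follows. ∎

### 5.2 Critical effect sizes

Put $\rho=2\gamma-1$ for detection, where $1/2<\gamma<1$, and $\rho=\gamma$ for identification, where $0<\gamma<1$. By Theorems 3.1.1 and 4.1.1, the isolation filter succeeds if
$$\liminf\frac{\log(1/p)}{\log m}>\rho ,$$
and every procedure fails if the corresponding $\limsup$ is below $\rho$.

**Corollary 5.2.1.** Assume Condition 2.1.1 with $\xi$ Gaussian or zero.

i) If the $g_k$ have no common zero in $\mathbb C\setminus\{0\}$ and $\mu=m^r$ with $r>0$, the boundary is $r=\rho/\kappa$.

ii) If they have such a zero, there are constants $0<c<C$, depending only on the noise, such that every procedure fails when $\log\mu\le c\sqrt{\rho\log m}$ and the isolation filter succeeds when $\log\mu\ge C\sqrt{\rho\log m}$.

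iii) If moreover $K=1$ in case ii), the filter succeeds when $\liminf G(\mu)/\log m>\rho$, and every procedure fails when $\limsup G(\mu)/\log m<\rho$.

*Proof.* If $\log\mu\le\lambda^{1/3}$, then $p\ge m^{-o(1)}$ by (2.7). If $\mu\ge m^{2/\beta}$, then $p\le Cm^{-2}$ by Markov's inequality. Theorem 5.1.1 covers the sizes in between. For iii), pass to subsequences and use part iii) of that theorem when $\log\mu\le\lambda^{2/3}$, and part ii) otherwise. ∎

**Example 5.2.2 (Cauchy margins).** Let the $W_i$ be independent standard Cauchy variables and $0<|\theta|<1$. In every row below, each $Z_i$ is standard Cauchy. The critical values are given up to a factor $1+o(1)$.

| Noise | $\kappa$ | Critical value of $\log\mu$ |
|---|---|---|
| $Z_i=W_i$ | $2$ | $\frac\rho2\log m$ |
| $Z_i=\theta Z_{i-1}+(1-\lvert\theta\rvert)W_i$ | $4$ | $\frac\rho4\log m$ |
| $Z_i=(W_i+\theta W_{i-1})/(1+\lvert\theta\rvert)$ | $\infty$ | $\sqrt{\rho\,\log(1/\lvert\theta\rvert)\,\log m}$ |
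| Average of two independent processes from the third row, with $\theta_1\ne\theta_2$ | $4$ | $\frac\rho4\log m$ |

The first row recovers the detection boundary $r=\gamma-1/2$ of Jiang (2021) and Arias-Castro and Ying (2019). In the third row, $a_t=(1+|\theta|)(-\theta)^t$ for $t\ge0$, so $G(\mu)\sim(\log\mu)^2/\log(1/|\theta|)$. In the last row, one shock cannot form a spike, but two can, since
$$\theta_2(1+\theta_1z)-\theta_1(1+\theta_2z)=\theta_2-\theta_1 .$$

**Remark.** In all four rows, the marginal likelihood ratio is at most $C\mu^2$ for $\mu\ge1$. When $\varepsilon\mu^2\to0$, any deterministic rejection region for the individual statistics therefore has $\mathbb ES=o(\mathbb EV)$. In the third row, the isolation filter identifies almost all the effects when $\mu=m^r$, for every $r>0$.

## 6 Further discussion and conclusions

For the noise of Condition 2.1.1, the frequency of isolated spikes determines both boundaries at the level of exponents. Knowing the filters, the tail indices and the effect size does not improve these exponents. The marginal distribution, by contrast, does not even determine whether the critical size is polynomial.

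The guarantees are asymptotic and hold for each fixed noise law. The values of $\ell$ and $s$ were chosen for the proofs, and no finite-sample control is claimed. The effects have a common positive size and independent locations. Symmetry is used only to calibrate the procedure, so the lower bounds hold without it.

Two questions remain open. The constant in Theorem 5.1.1 ii) is not determined when there are several sources. The cutting argument in Lemma 2.3.1 relies on rational filters and a one-dimensional index, so long-memory noise and random fields are not covered.
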